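# A SHORT PROOF OF THE CONVERGENCE OF VALUES FOR DISCOUNTED CONSTRAINED MARKOV CONTROL PROCESSES WITH COUNTABLE STATE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Alvarez-Mena and Hernández-Lerma on discounted constrained Markov control processes with countable state space and compact action sets. Under continuity and convergence hypotheses on the data and a Slater condition, the problems are solvable, their values converge, and their optimal solutions accumulate only at optimal solutions of the limiting problem. The proof rests on Scheffé's lemma, applied to the countable set of finite state paths. For bounded costs the hypotheses are exactly the original ones. For unbounded costs, where the transition laws are dominated by a fixed measure, the original argument tacitly uses a bound on the initial distributions. We replace it by a weaker moment condition, and show that the theorem fails if this condition is omitted.

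**Running title.** A short proof of convergence of values.

**Key words and phrases.** Constrained Markov control processes, occupation measures, Slater condition, Scheffé's lemma.

**AMS subject classification.** 90C40, 90C31, 93E20.

## 1 Introduction

This paper is concerned with the stability of discounted constrained Markov control processes (CCPs) when the transition law, the costs, the initial distribution and the constraint levels are all perturbed at once. For a countable state space and compact action sets, Alvarez-Mena and Hernández-Lerma [5, Theorem 3.9 and Corollary 3.10] obtained the convergence of the values and, along subsequences, of the optimal solutions. Their hypotheses are continuity, convergence and boundedness conditions on the data, and a Slater condition. Our purpose is to prove their theorem more simply.

The finite case goes back to Altman and Shwartz [4]. Altman's approximation theory [2], [3, Chapter 13] uses the Lagrangian and convergence of the costs uniformly over policies, whereas [12] starts from a stability theory for convex programs. Among later works on neighbouring problems, Saldi [10] treats finite-state approximations through dual linear programs, and Jaśkiewicz and Nowak [8] study constrained games using the compactness of the set of strategic measures. To our knowledge, the only proof of the theorem considered here is that of [5]. It combines an abstract result on Kuratowski limits (Theorem 2.3 there), four lemmas on limits of integrals (Lemmas 4.4–4.7), a four-part convergence and compactness theorem (Theorem 4.9), and a three-step construction of feasible approximating measures (Lemma 5.1).

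Two observations make this apparatus unnecessary.

First, under a stationary policy, the state path stopped at a geometric time takes values in a countable set, and the probability of each path is a *finite product* of convergent factors. Scheffé's lemma therefore gives convergence in total variation at once. No induction on time, truncation of the horizon or tightness argument is needed, and one estimate then handles both bounded and unbounded costs.

Second, there is no need to approximate every feasible measure of the limiting problem by feasible measures of the other problems. It is enough to use convexity in the limiting model alone. This produces a nearly optimal, strictly feasible stationary policy, and that *same policy* is feasible in all but finitely many of the models.

The separate ingredients are known. The compact space of stationary policies, Scheffé's lemma on the state space, and mixing with a Slater point all appear in [5]; the last is a standard device in convex programming. Lemma 3.1 below is classical [7], as is the interpretation of discounting by a geometric horizon [9, Section 5.3]. The closing compactness step is the usual argument behind Berge's theorem [6]. Our contribution is the shorter route, which uses only textbook measure theory.

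One qualification is necessary. In the unbounded case the statement in [5] is false as written, because no hypothesis controls the cost at time zero (Example 2.9). We supply the missing hypothesis as Assumption 2.4. It follows from an inequality on which the proof in [5] relies, so every case covered by that proof is covered here. All our references to [5] are to the manuscript of September 25, 2001, which we have not compared with the journal text.

Section 2 contains the model, the results and the counterexamples. In section 3 we prove two lemmas, from which the results are deduced in section 4. Section 5 discusses the hypotheses.

## 2 The constrained problems and their convergence

**The control models.** Put $\mathbb N=\{1,2,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The state space $X$ is countable and discrete. The actions available at $x$ form a nonempty compact subset $A(x)$ of a metric space $A$, and $\mathbb K:=\{(x,a):x\in X,\ a\in A(x)\}$. For each $n\in\overline{\mathbb N}$ we are given a transition law $Q_n(y|x,a)$, an initial distribution $\gamma_n$, measurable costs $c_n^0,\dots,c_n^q:\mathbb K\to\mathbb R$, and a vector $k_n=(k_n^1,\dots,k_n^q)\in\mathbb R^q$. The discount factor $\alpha\in(0,1)$ is fixed.

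Let $\Pi$ be the set of randomized history-dependent policies. The stationary policies form the set
$$\Phi=\prod_{x\in X}\mathbb P(A(x)),$$
where $\mathbb P(S)$ denotes the probability measures on $S$ with the weak topology. We give $\Phi$ the product topology. Thus $\varphi_n\to\varphi$ means that $\varphi_n(\cdot|x)\to\varphi(\cdot|x)$ weakly for every $x$.

**The constrained problems.** Write $P_n^\pi$ and $E_n^\pi$ for the law of the state-action process $\{(x_t,a_t)\}$ in model $n$ under $\pi$ and for its expectation. Set
$$V_n^i(\pi):=(1-\alpha)E_n^\pi\sum_{t=0}^\infty\alpha^tc_n^i(x_t,a_t),\qquad i=0,\dots,q.$$
The $n$-th problem is

$$\mathrm{CCP}_n:\quad\text{minimize } V_n^0(\pi)\ \text{ over }\pi\in\Pi\ \text{ with }V_n^i(\pi)\le k_n^i\quad(i=1,\dots,q).$$

For a finite measure $\mu\ge0$ on $\mathbb K$, let $\widehat\mu$ be its marginal on $X$ and let $\langle\mu,u\rangle:=\int u\,d\mu$. The set $\mathcal O_n$ of *occupation measures* consists of those $\mu$ for which
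$$\widehat\mu(y)=(1-\alpha)\gamma_n(y)+\alpha\int_{\mathbb K}Q_n(y|x,a)\,\mu(d(x,a))\qquad\forall\,y\in X.\tag{2.1}$$
This set is convex, and summing over $y$ shows that its elements are probability measures. The corresponding linear program is

$$\mathrm{CCP}'_n:\quad\text{minimize }\langle\mu,c_n^0\rangle\ \text{ over }\mu\in\mathcal O_n\ \text{ with }\langle\mu,c_n^i\rangle\le k_n^i\quad(i=1,\dots,q).$$

**Hypotheses.** The conditions below apply to all $n\in\overline{\mathbb N}$, $x,y\in X$, $a\in A(x)$ and, unless otherwise indicated, $i=0,\dots,q$. Limits are taken as $n\to\infty$. Assumptions 2.1, 2.2, 2.3 and 2.5 are Assumptions 3.1, 3.2, 3.3 and 3.8 of [5].

**Assumption 2.1**

(a) $\mathrm{CCP}_n$ has a feasible policy.

(b) $Q_n(y|x,\cdot)$ is continuous on $A(x)$.

(c) $Q_n(y|x,\cdot)\to Q_\infty(y|x,\cdot)$ uniformly on $A(x)$.

(d) $\gamma_n(x)\to\gamma_\infty(x)$.

(e) $k_n\to k_\infty$.

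**Assumption 2.2 (Bounded case)**

(a) $c_n^i$ is bounded and lower semicontinuous (l.s.c.).

(b) $c_n^i\to c_\infty^i$ uniformly on $\mathbb K$.

**Assumption 2.3 (Unbounded case)**

(a) $c_n^i(x,\cdot)$ is continuous on $A(x)$.

(b) For some finite measure $\nu_0$ on $X$ and some $g:X\to[0,\infty)$, both independent of $n$ and $i$,
$$Q_n(y|x,a)\le\nu_0(y),\qquad|c_n^i(x,a)|\le g(x),\qquad\sum_xg(x)\nu_0(x)<\infty.$$

(c) $c_n^i(x,\cdot)\to c_\infty^i(x,\cdot)$ uniformly on $A(x)$.

**Assumption 2.4 (Initial distributions; unbounded case only)**

(a) $\sum_xg(x)\gamma_n(x)<\infty$.

(b) $\sum_xg(x)\gamma_n(x)\to\sum_xg(x)\gamma_\infty(x)$.

**Assumption 2.5 (Slater condition)** Some $\bar\pi\in\Pi$ satisfies $V_\infty^i(\bar\pi)<k_\infty^i$ for $i=1,\dots,q$.

**The convergence results.** An accumulation point of a sequence is the limit of a subsequence. A sequence is relatively compact if each of its subsequences has an accumulation point.

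**Theorem 2.6** (a) *Let Assumption 2.1(a),(b) hold, together with either Assumption 2.2(a), or Assumptions 2.3(a),(b) and 2.4(a). Then, for every $n\in\overline{\mathbb N}$, the problems $\mathrm{CCP}_n$ and $\mathrm{CCP}'_n$ are solvable and have the same finite value $v_n$, and $\mathrm{CCP}_n$ has a stationary optimal policy.*

(b) *Let Assumptions 2.1 and 2.5 hold, together with either Assumption 2.2, or Assumptions 2.3 and 2.4. Then $v_n\to v_\infty$. If $\mu_n$ is optimal for $\mathrm{CCP}'_n$ for each $n\in\mathbb N$, then $\{\mu_n\}$ is relatively compact in $\mathbb P(\mathbb K)$, and all its accumulation points are optimal for $\mathrm{CCP}'_\infty$.*

(c) *If, in the situation of* (b), *$\mathrm{CCP}'_\infty$ has only one optimal solution $\mu$, then $\mu_n\to\mu$ weakly.*

**Corollary 2.7** *Under the hypotheses of Theorem 2.6(b), let $\varphi_n\in\Phi$ be optimal for $\mathrm{CCP}_n$ for each $n\in\mathbb N$. Then $\{\varphi_n\}$ is relatively compact in $\Phi$, and all its accumulation points are optimal for $\mathrm{CCP}_\infty$.*

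**Remark 2.8** In the unbounded case, [5] uses the inequality $\widehat\mu\le\nu_0$ for $\mu\in\mathcal O_n$; see (4.11) and Remark 4.10 there. What (2.1) and Assumption 2.3(b) actually give is
$$0\le\widehat\mu-(1-\alpha)\gamma_n\le\alpha\nu_0\qquad\forall\,\mu\in\mathcal O_n.\tag{2.2}$$
If the inequality $\widehat\mu\le\nu_0$ does hold, then $(1-\alpha)\gamma_n\le\nu_0$ for all $n$. This yields Assumption 2.4(a) and, by Assumption 2.1(d) and dominated convergence, Assumption 2.4(b).

Neither part of Assumption 2.4 can be omitted.

**Example 2.9** Let $X=\{0,1,\dots\}$, $q=1$ and $Q_n(\cdot|x,a)=\nu_0=\delta_0$, the unit mass at $0$. Assumptions 2.1, 2.3 and 2.5 hold in both of the following cases.

(a) *There may be no optimal policy.* Take the same model for every $n$, with $A(x)=\{0,1\}$, $g(x)=2^x$, $k^1=1-\alpha$ and zero costs at state $0$. For $x\ge1$ put
$$\gamma(x)=2^{-x},\qquad c^1(x,a)=a2^x,\qquad c^0(x,a)=-(1-1/x)\,a2^x.$$
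Let $u_x$ be the probability of choosing action $1$ at the initial state $x$. The problem is to minimize $-(1-\alpha)\sum_{x\ge1}(1-1/x)u_x$ subject to $\sum_{x\ge1}u_x\le1$. Its infimum is $-(1-\alpha)$ and is not attained.

(b) *The values may have the wrong limit, even under Assumption 2.4(a).* Take a single action, $c_n^0(x,a)=g(x)=x$, $c_n^1=0$ and $k_n^1=1$, with
$$\gamma_n=(1-1/n)\delta_0+(1/n)\delta_n,\qquad\gamma_\infty=\delta_0.$$
Then $v_n=1-\alpha$ for all $n\in\mathbb N$, whereas $v_\infty=0$.

## 3 Technical preliminaries

Besides Fubini's theorem, Fatou's lemma and dominated convergence, we need two standard facts.

**(F1)** If $S$ is a compact metric space, then $\mathbb P(S)$ is compact and metrizable, and $p\mapsto\int u\,dp$ is l.s.c. for every bounded l.s.c. function $u$ on $S$ [1, Theorems 15.11 and 15.5]. In particular, the countable product $\Phi$ is compact and metrizable.

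**(F2)** (Scheffé's lemma [11].) If $f_n\ge0$ are functions on a countable set, $f_n\to f$ pointwise and $\sum f_n\to\sum f<\infty$, then $\sum|f_n-f|\to0$. Indeed, $|f_n-f|=f_n-f+2(f-f_n)^+$, and $(f-f_n)^+\le f$.

For $\varphi\in\Phi$ and a function $u$ on $\mathbb K$, write $u(x,\varphi):=\int u(x,a)\varphi(da|x)$, and define $Q_n(y|x,\varphi)$ in the same way. For $\pi\in\Pi$, define a probability measure on $\mathbb K$ by
$$\mu_n^\pi:=(1-\alpha)\sum_{t=0}^\infty\alpha^tP_n^\pi\big((x_t,a_t)\in\cdot\,\big).$$
Under a stationary policy $\varphi$, the states form a Markov chain with transition probabilities $Q_n(y|x,\varphi)$, and
$$\mu_n^\varphi(\{x\}\times\cdot\,)=\widehat\mu_n^\varphi(x)\,\varphi(\cdot|x).\tag{3.1}$$

In the bounded case, $g$ will denote a constant that bounds the absolute values of the costs under consideration. Under Assumption 2.2, one constant serves for all $n$. Thus $|c_n^i|\le g$ in both cases.

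The first lemma is classical, and we include its proof for completeness.

**Lemma 3.1** *For each $n\in\overline{\mathbb N}$,*
$$\mathcal O_n=\{\mu_n^\pi:\pi\in\Pi\}=\{\mu_n^\varphi:\varphi\in\Phi\}.$$
*Under Assumption 2.2(a), or Assumptions 2.3(b) and 2.4(a), we also have $\sum g\,\widehat\mu_n^\pi<\infty$ and $V_n^i(\pi)=\langle\mu_n^\pi,c_n^i\rangle\in\mathbb R$ for all $\pi$ and $i$.*

**Proof.** Multiply the identity $P_n^\pi(x_{t+1}=y)=E_n^\pi Q_n(y|x_t,a_t)$ by $(1-\alpha)\alpha^{t+1}$, sum over $t\ge0$, and add $(1-\alpha)\gamma_n(y)$. This gives (2.1) for $\mu_n^\pi$.

Conversely, let $\mu\in\mathcal O_n$. Choose $\varphi\in\Phi$ with $\varphi(\cdot|x)=\mu(\{x\}\times\cdot\,)/\widehat\mu(x)$ whenever $\widehat\mu(x)>0$. By (2.1) and (3.1), the difference $d:=\widehat\mu-\widehat\mu_n^\varphi$ satisfies $d(y)=\alpha\sum_xd(x)Q_n(y|x,\varphi)$. Hence $\sum|d|\le\alpha\sum|d|$, so $d=0$ and $\mu=\mu_n^\varphi$.

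Finally, $\sum g\,\widehat\mu_n^\pi$ is finite because $g$ is constant in the bounded case, and by (2.2) in the unbounded case. Fubini's theorem then gives the formula for $V_n^i(\pi)$. ∎

The second lemma is the heart of the proof.

**Lemma 3.2** *Let Assumption 2.1(b)–(d) hold, together with either Assumption 2.2, or Assumptions 2.3 and 2.4. If $\varphi_n\to\varphi$ in $\Phi$, then, for $i=0,\dots,q$,*

(a) *$\mu_n^{\varphi_n}\to\mu_\infty^\varphi$ weakly;*

(b) *$\liminf_nV_n^i(\varphi_n)\ge V_\infty^i(\varphi)$;*

(c) *$V_n^i(\varphi)\to V_\infty^i(\varphi)$.*

**Proof.** Put $\varphi_\infty:=\varphi$ and $\mu_n:=\mu_n^{\varphi_n}$ for $n\in\overline{\mathbb N}$. On the countable set $W:=\bigcup_{t\ge0}X^{t+1}$ of finite paths, consider the probability distributions
$$p_n(y_0,\dots,y_t):=(1-\alpha)\alpha^t\,\gamma_n(y_0)\prod_{s=0}^{t-1}Q_n(y_{s+1}|y_s,\varphi_n).\tag{3.2}$$
Then $\widehat\mu_n(y)$ is the total $p_n$-mass of the paths ending at $y$. By Assumption 2.1(c) and then 2.1(b),
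$$Q_n(y|x,\varphi_n)=Q_\infty(y|x,\varphi_n)+o(1)\to Q_\infty(y|x,\varphi).$$
Also $\gamma_n\to\gamma_\infty$, so $p_n\to p_\infty$ pointwise. By (F2),
$$\sum_X|\widehat\mu_n-\widehat\mu_\infty|\le\sum_W|p_n-p_\infty|\to0.\tag{3.3}$$

For bounded continuous $h$ on $\mathbb K$, it follows from (3.1), (3.3) and dominated convergence that
$$\langle\mu_n,h\rangle=\sum_x\widehat\mu_\infty(x)h(x,\varphi_n)+o(1)\to\langle\mu_\infty,h\rangle.$$
This proves (a).

Next we show that
$$\sum_Xg\,|\widehat\mu_n-\widehat\mu_\infty|\to0.\tag{3.4}$$
In the bounded case this is (3.3). In the unbounded case write $\widehat\mu_n=(1-\alpha)\gamma_n+\rho_n$. We have $\rho_n\to\rho_\infty$ pointwise by (3.3), and $0\le\rho_n\le\nu_0$ by (2.2). Hence $\sum g|\rho_n-\rho_\infty|\to0$ by dominated convergence. Moreover, $\sum g|\gamma_n-\gamma_\infty|\to0$ by (F2) and Assumption 2.4. Together these give (3.4).

Since $V_n^i(\varphi_n)=\sum_x\widehat\mu_n(x)c_n^i(x,\varphi_n)$, we obtain
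$$\Big|V_n^i(\varphi_n)-\sum_x\widehat\mu_\infty(x)c_\infty^i(x,\varphi_n)\Big|\le\sum_Xg\,|\widehat\mu_n-\widehat\mu_\infty|+\sum_x\widehat\mu_\infty(x)\sup_{a\in A(x)}|c_n^i(x,a)-c_\infty^i(x,a)|.$$
The right-hand side tends to $0$, by (3.4) and by dominated convergence with the summable bound $2g\widehat\mu_\infty$. Taking $\varphi_n\equiv\varphi$ gives (c). In general, (F1) yields $\liminf_nc_\infty^i(x,\varphi_n)\ge c_\infty^i(x,\varphi)$ for each $x$. As $c_\infty^i(x,\varphi_n)\ge-g(x)$, Fatou's lemma for the fixed measure $\widehat\mu_\infty$ gives (b). ∎

The hypotheses of Lemma 3.2 are inherited by subsequences of the models, so the lemma also holds along any subsequence.

## 4 Proof of the main results

**Proof of Theorem 2.6(a).** Fix $n$. Apply Lemma 3.2(b) to the sequence in which every model, including the limit, is the $n$-th one; for this sequence the convergence hypotheses hold trivially. We find that each $V_n^i$ is l.s.c. on $\Phi$. The feasible stationary policies therefore form a closed, hence compact, subset of $\Phi$. This subset is nonempty by Assumption 2.1(a) and Lemma 3.1, so $V_n^0$ attains its minimum on it at some $\varphi$. By Lemma 3.1, $\varphi$ is optimal for $\mathrm{CCP}_n$ and $\mu_n^\varphi$ is optimal for $\mathrm{CCP}'_n$, with the same finite value. ∎

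**Proof of Theorem 2.6(b),(c) and Corollary 2.7.** Let $\mu^*$ be optimal for $\mathrm{CCP}'_\infty$, let $\bar\pi$ be as in Assumption 2.5, and let $0<\lambda<1$. Since $\mathcal O_\infty$ is convex, Lemma 3.1 provides $\psi\in\Phi$ with
$$\mu_\infty^\psi=(1-\lambda)\mu^*+\lambda\mu_\infty^{\bar\pi}.$$
Then $V_\infty^i(\psi)<k_\infty^i$ for $i=1,\dots,q$. By Lemma 3.2(c) and Assumption 2.1(e), $\psi$ is feasible for $\mathrm{CCP}_n$ for all large $n$. Hence
$$\limsup_nv_n\le\lim_nV_n^0(\psi)=(1-\lambda)v_\infty+\lambda V_\infty^0(\bar\pi).$$
Letting $\lambda\downarrow0$, we get
$$\limsup_nv_n\le v_\infty.\tag{4.1}$$

Now let $\varphi_n\in\Phi$ be optimal for $\mathrm{CCP}_n$ for each $n\in\mathbb N$. Since $\Phi$ is compact, every subsequence has a convergent further subsequence. Let $\varphi_m\to\varphi$ be any convergent subsequence. By Lemma 3.2(b),
$$V_\infty^i(\varphi)\le\liminf_mV_m^i(\varphi_m)\le\lim_mk_m^i=k_\infty^i\qquad(i=1,\dots,q),$$
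so $\varphi$ is feasible for $\mathrm{CCP}_\infty$. The same lemma and (4.1) now give
$$v_\infty\le V_\infty^0(\varphi)\le\liminf_mv_m\le\limsup_mv_m\le v_\infty.$$
Thus $\varphi$ is optimal, which proves Corollary 2.7. We have also shown that every subsequence of $\{v_n\}$ has a further subsequence tending to $v_\infty$. Therefore $v_n\to v_\infty$.

Finally, let $\mu_n$ be optimal for $\mathrm{CCP}'_n$. By Lemma 3.1, $\mu_n=\mu_n^{\varphi_n}$ for some optimal $\varphi_n\in\Phi$. By the preceding paragraph and Lemma 3.2(a), every subsequence of $\{\mu_n\}$ has a further subsequence converging weakly to an optimal solution $\mu_\infty^\varphi$ of $\mathrm{CCP}'_\infty$. Since weak limits are unique, this completes the proof of (b). If $\mu$ is the only optimal solution, all these limits equal $\mu$, and (c) follows. ∎

## 5 Further remarks

Assumption 2.4(a) says that every cost bounded by $g$ is integrable at time zero. Given this, Assumption 2.4(b) is necessary as well as sufficient for the values to converge for all the costs admitted by the theorem.

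**Proposition 5.1** *Let Assumptions 2.1(b)–(d), 2.3(b) and 2.4(a) hold, with $q=1$, $c_n^0(x,a)=g(x)$, $c_n^1=0$ and $k_n^1=1$. Then Assumptions 2.1, 2.3 and 2.5 hold, and $v_n\to v_\infty$ if and only if Assumption 2.4(b) holds.*

**Proof.** The first assertion is immediate. For $\varphi\in\Phi$ write
$$V_n^0(\varphi)=(1-\alpha)\sum g\gamma_n+R_n(\varphi),\qquad R_n(\varphi):=\sum g\,\big(\widehat\mu_n^\varphi-(1-\alpha)\gamma_n\big).$$
By Theorem 2.6(a), $R_n$ attains its minimum $r_n$ on $\Phi$. The argument for $\rho_n$ in the proof of (3.4) does not use Assumption 2.4(b), and it shows that $R_n(\varphi_n)\to R_\infty(\varphi)$ whenever $\varphi_n\to\varphi$, also along subsequences. Constant sequences of policies give $\limsup r_n\le r_\infty$, and convergent subsequences of minimizers give $\liminf r_n\ge r_\infty$. Hence
$$v_n-v_\infty=(1-\alpha)\Big(\sum g\gamma_n-\sum g\gamma_\infty\Big)+o(1).\qquad∎$$

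**Remark 5.2** The proofs give Theorem 2.6 and Corollary 2.7 under slightly weaker hypotheses.

(a) In Assumption 2.3(a), lower semicontinuity suffices, because only (F1) is applied to the costs.

(b) Assumption 2.2(b) may be replaced by uniform convergence on each $A(x)$, provided that the costs have a common bound.

(c) The discount factor may depend on $n$, provided that $\alpha_n\in(0,1)$ and $\alpha_n\to\alpha_\infty\in(0,1)$. Indeed, the distributions (3.2) still converge pointwise, and in the proof of (3.4) one applies (F2) to $(1-\alpha_n)g\gamma_n$.
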